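# Minimax Tracking of a Translated Strongly Convex Loss under Gaussian Kinematic Drift

Claude

*Autonomous unpublished manuscript*

*Abstract*— **An unknown smooth strongly convex loss of fixed shape is translated, from an unknown initial position, by an isotropic Gaussian process of known law. One gradient with Gaussian noise is observed per step. We determine the dimension-free minimax mean squared tracking error when the drift is white noise passed through an integrator and first-order filters with poles in [0,1]. This covers the random walk, Markov velocity, Singer and integrated random walk models. The upper and lower bounds differ by a factor that depends only on the order of the model, uniformly in the condition number, the noise level and the time constants. The upper bound is attained by a Fast Gradient method with trend correction and injected noise. The lower bound holds for all randomized methods in sufficiently high dimension. For the random walk we find the exact constant, and Stochastic Gradient attains it at every noise level.**

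## I. INTRODUCTION

For a fixed loss with condition number $\kappa$, the Fast Gradient method reduces the number of iterations from order $\kappa$ to order $\sqrt\kappa$ [1]. Kosaty, Vakhitov, Granichin and Yuchi [2] adapted it to a drifting minimum and gave a bound on its error. In their experiments with a translated quadratic, momentum helped under directed drift but not under a random walk, and a Kalman filter supplied with the Hessian served as a baseline. This leaves a basic question. How accurately can a given kind of drift be tracked from gradients alone, and when is momentum needed?

The classical theory treats stochastic drift through linear models or small-gain asymptotics [3], [4]. For bounded drift, gradient methods are analyzed in [5]–[7]. The closest lower bound is that of Madden, Becker and Dall'Anese [6]. It gives a distance of order $\sqrt\kappa$ per unit of adversarial drift for methods that stay in the span of their gradients, and it is matched by a method that may query outdated losses. More recent papers study the harm that momentum can do under distribution shift [8], acceleration without strong convexity [9], and methods containing an internal model of a deterministic drift [10]. We are not aware of earlier bounds for correlated stochastic drift that match over all methods and all smooth strongly convex shapes.

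We prove such bounds for isotropic Gaussian versions of the standard kinematic models of target tracking [11], [12]. Two ideas are involved.

First, in high dimension an unpredictable drift keeps every query outside a tube around the minimum. The loss can be changed inside the tube so that its minimum moves far along the axis without affecting any observation. This turns prediction error into a lower bound on tracking error. The construction uses the Moreau envelope description of smooth strongly convex functions, as in [13], [14], and the maximum function of [15]. It also uses Chebyshev nodes as in [16] and a rotation argument related to the block Krylov reduction of [17].

Second, a method can add noise of its own so that the total disturbance in its error equation becomes white. An energy estimate of the kind used for kinetic Langevin dynamics [18] then applies to every loss in the class. Completing noise to a prescribed covariance also appears, for a different purpose, in sampling [19].

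Section II gives the model and the algorithm. Section III states the results, and Section IV evaluates them for particular drifts. Section V concludes, and the Appendix contains the proofs.

## II. PROBLEM AND ALGORITHM FORMULATION

The loss at time $n\ge0$ is $f_n(x)=f(x-\theta_n)$, $x\in\mathbb R^q$. A method chooses a point $x_n$ and observes
$$Y_n=\nabla f_n(x_n)+\xi_n .$$
The point $x_n$ and the estimate $\hat\theta_n$ are arbitrary measurable functions of $Y_0,\dots,Y_{n-1}$ and an independent random seed.

**Assumption 1.** The function $f$ is $\mu$-strongly convex, its gradient is $L$-Lipschitz, and $\min f=f(0)=0$. Here $0<\mu<L$ and $\kappa=L/\mu$.

**Assumption 2.** The minimum point moves as
$$\theta_n=\theta_0+\sum_{j=1}^n c_{n-j}w_j ,$$
where $G(z)=\sum_{j\ge0}c_jz^j$ has real coefficients and converges for $|z|<1$. The vectors $\theta_0$, $w_j\sim N(0,I/q)$ and $\xi_n\sim N(0,\sigma^2I/q)$ are independent, and $\sigma\ge0$.

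The method knows $\mu,L,\sigma,G$, but neither $f$ nor $\theta_0$. The *dimension-free minimax error* is
$$C^*=\sup_{R>0}\ \limsup_{n\to\infty}\ \sup_q\ \inf_{\text{methods}}\ \sup_{f,\ \mathbb E\|\theta_0\|^2\le R^2}\mathbb E\|\hat\theta_n-\theta_n\|^2 . \tag{1}$$

The next assumption is used only to make the bounds match.

**Assumption 3.** There are $K\ge1$, an integer $r\ge1$, a number $\gamma\in[0,1]$ and a positive nonincreasing function $\varphi$ on $(0,\infty)$, with $t^{r-1}\varphi(t)$ nondecreasing, such that for all $|z|<1$
$$\frac1K\le|G(z)|\,\frac{s(s+\gamma)}{\varphi(s+\gamma)}\le K,\qquad s=|1-z|. \tag{2}$$

**Note 1.** We call a drift *kinematic* if
$$G(z)=\frac{d}{(1-z)\prod_{i=1}^r(1-\beta_iz)},\qquad d>0,\quad 1\ge\beta_1\ge\dots\ge\beta_r\ge0 .$$
For $|z|<1$ and $\beta\in[0,1]$ we have $|1-\beta z|\ge1-\beta$. The triangle inequality then gives
$$\tfrac13(s+1-\beta)\le|1-\beta z|\le s+1-\beta . \tag{3}$$
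So every kinematic drift satisfies Assumption 3 with $K=3^r$, $\gamma=1-\beta_1$ and $\varphi(t)=d\prod_{i=2}^r(t+\beta_1-\beta_i)^{-1}$. The assumption also holds for $G=d(1-z)^{-p}$ with any real $p\ge2$, with $K=1$, $r=\lceil p\rceil-1$, $\gamma=0$ and $\varphi(t)=dt^{2-p}$.

Below, sequences vanish at negative times. A power series in $z$ acts on them with $z$ as the unit delay. The algorithm is as follows.

1) Choose $h\in(0,1/L]$, $\alpha\in[\sqrt{\mu h},1]$ and an integer $r\ge0$. Put $\lambda=\mu h/\alpha$, $\eta=2^{-r-9}\lambda$ and
$$N(z)=(1-z)(1-(1-\alpha)z),\qquad B(z)=\frac{1-z}{1-(1-\eta)z},\qquad \Gamma=B^rNG .$$
Choose a finite $\delta\ge\sup_{|z|<1}|\Gamma(z)|$.

2) Let $\mathbf\Gamma$ be the lower triangular Toeplitz matrix of the coefficients of $\Gamma$. Draw a centered Gaussian sequence $\psi_1,\psi_2,\dots$ in $\mathbb R^q$ whose coordinates are independent, each with covariance matrix $(\delta^2I-\mathbf\Gamma\mathbf\Gamma^T)/q$ in time.

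3) Set $x_0=\bar x_0=0$. For $n\ge0$, output $\hat\theta_n=x_n$, observe $Y_n$ and compute
$$\begin{aligned}\bar x_{n+1}&=x_n-hY_n,\\ x_{n+1}&=\bar x_{n+1}+(1-\alpha)(\bar x_{n+1}-\bar x_n)+\big((1-B^r)Nx\big)_{n+1}+\psi_{n+1}.\end{aligned} \tag{4}$$

**Note 2.** Step 2 is possible because $\|\mathbf\Gamma\|\le\delta$. The third term in the update of $x_{n+1}$ extrapolates the slow trend. Since $B(0)=1$, it involves only $x_0,\dots,x_n$. Without the last two terms, (4) is the Fast Gradient method with momentum $1-\alpha$.

## III. MAIN RESULT

**Theorem 1.** *Let Assumptions 1–3 hold. Put $\alpha(h)=\max\{\gamma,\sqrt{\mu h}\}$. Let $h$ be the largest number in $(0,1/L]$ with $h\sigma\le\varphi(\alpha(h))$, and let $\alpha=\alpha(h)$. Then*
$$\frac1M\,\frac{\varphi(\alpha)^2}{\mu h\alpha}\le C^*\le M\,\frac{\varphi(\alpha)^2}{\mu h\alpha}, \tag{5}$$
*where $M$ depends only on $K$ and $r$. Algorithm (4), with these $h,\alpha,r$ and $\delta=2K(3\cdot2^{r+9})^r\varphi(\alpha)$, attains the upper bound in every dimension.*

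For a kinematic drift, $M$ depends only on $r$. We have not optimized it. Theorem 1 follows from two bounds that do not need Assumption 3.

**Theorem 2.** *Under Assumptions 1 and 2, algorithm (4) with any parameters allowed in step 1 satisfies, for every $R$,*
$$\limsup_{n\to\infty}\ \sup_{q,\ f,\ \mathbb E\|\theta_0\|^2\le R^2}\mathbb E\|\hat\theta_n-\theta_n\|^2\le100\,\frac{\delta^2+h^2\sigma^2}{\mu h\alpha}.$$

Let $D_k=c_0^2+\dots+c_{k-1}^2$. This is the mean squared error of predicting $\theta_{n+k}$ from $\theta_0,w_1,\dots,w_n$. Define $\omega>0$ by $\tanh\omega=\kappa^{-1/2}$.

**Theorem 3.** *Under Assumptions 1 and 2,*
$$C^*\ge\frac{D_k}{\sinh^2(2k\omega)}\qquad\text{for all }k\ge1, \tag{6}$$
$$C^*\ge\frac{\kappa s^3}{67}\,G(1-s)^2\qquad\text{for }\min\{1,8/\sqrt\kappa\}\le s\le1, \tag{7}$$
$$C^*\ge\frac s2\min\Big\{G(1-s)^2,\frac{\sigma^2}{\mu^2}\Big\}\qquad\text{for }0<s\le1. \tag{8}$$

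Inequality (8) is a filtering bound and holds even for a known loss. Inequalities (6) and (7) measure the cost of not knowing the loss, and they persist when $\sigma=0$. For the random walk, the same construction loses nothing.

**Theorem 4.** *Let Assumptions 1 and 2 hold with $G=d/(1-z)$, $d>0$. Then*
$$C^*=\frac{d^2+h^2\sigma^2}{\mu h(2-\mu h)},\qquad h=\frac{2}{\mu+\max\{L,\sqrt{\mu^2+4\sigma^2/d^2}\}}. \tag{9}$$
*This value is attained by Stochastic Gradient, $\hat\theta_{n+1}=x_{n+1}=x_n-hY_n$.*

**Note 3.** The order of limits in (1) matters. The lower bounds (6), (7) and (9) choose the dimension after the horizon $n$, and they use the uncertainty in $\theta_0$. We make no claim that they hold as $n\to\infty$ at fixed $q$. The losses used to prove (6) are not quadratic, so the results concern the whole class in Assumption 1 rather than the particular quadratic simulated in [2].

## IV. DRIFT SCENARIOS

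The quantity in (5) decreases with $h$. It is therefore the larger of its values at $h=1/L$ and, when $\sigma>0$, at the root of $h\sigma=\varphi(\alpha(h))$. Table I lists the orders of these two values, with $\beta=1-1/\tau$, $\tau\ge1$, and $\bar\sigma=\sigma/\mu$.

TABLE I: $C^*$ has the order of the sum of the last two columns. In the last row the constants depend on $p$.

| Drift | $G(z)$ | Conditioning term | Noise term |
|---|---|---|---|
| Markov velocity | $\dfrac d{(1-z)(1-\beta z)}$ | $d^2\kappa\min\{\tau,\sqrt\kappa\}$ | $\min\{\tau d\bar\sigma,\ d^{1/2}\bar\sigma^{3/2}\}$ |
| Singer | $\dfrac d{(1-z)^2(1-\beta z)}$ | $d^2\kappa^{3/2}\min\{\tau^2,\kappa\}$ | $\min\{(\tau d)^{1/2}\bar\sigma^{3/2},\ d^{1/3}\bar\sigma^{5/3}\}$ |
| Integrated walk, $p\ge2$ | $\dfrac d{(1-z)^p}$ | $d^2\kappa^{p-1/2}$ | $d^{1/p}\bar\sigma^{2-1/p}$ |

The first row connects the two kinds of experiment in [2]. It is a random walk for $\tau=1$ and a nearly straight motion for large $\tau$.

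Let $\sigma=0$, $\kappa\ge2$ and $\tau\le\sqrt\kappa$ in that row. Take $r=0$, $h=1/L$ and $\alpha=1/\tau$. Then $\Gamma=d$, so $\delta=d$ gives $\psi=0$, and (4) is the plain Fast Gradient method with momentum $\beta$. By Theorem 2 its limiting error is at most $100d^2\kappa\tau$, which is the optimal order.

Compare this with the constant-step gradient method on a quadratic with half of its eigenvalues equal to $\mu$ and half equal to $L$. A bounded error requires $h<2/L$. With $\rho=1-\mu h$, the error in the first eigenspace is an autoregression with poles $\rho$ and $\beta$. Its limiting mean square is
$$\frac{d^2(1+\rho\beta)}{2(1-\rho^2)(1-\beta^2)(1-\rho\beta)}\ge\frac{d^2\kappa\tau^2}{48}.$$
In this range, setting the momentum equal to the autocorrelation of the velocity is thus optimal in order. It gains a factor at least of the order of the correlation time $\tau$. At $\tau=1$, Theorem 4 shows that no method gains anything.

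Assumption 3 excludes the fractional drifts $G=d(1-z)^{-p}$ with $1<p<2$, and our bounds do not meet there. For $\sigma=0$, inequality (7) gives a lower bound of order $d^2\kappa^{\max\{1,p-1/2\}}$. Theorem 2 with $r=1$, $h=1/L$ and $\alpha=\kappa^{1/p-1}$ gives an upper bound of order $d^2\kappa^{2-1/p}$.

## V. CONCLUSIONS

For a loss of fixed shape under isotropic Gaussian kinematic drift, we have determined the dimension-free minimax tracking error up to a factor depending on the model order. It is the sum of a filtering term and a conditioning term, and a modified Fast Gradient method attains it. Open cases include drifts outside Assumption 3, an unknown drift law, and long horizons in fixed dimension.

## VI. APPENDIX

### A. The upper bound

For algorithm (4) put
$$e_n=x_n-\theta_n,\qquad p_n=\bar x_n-\theta_{n-1},\qquad m_n=e_n-p_n,\qquad v_n=\alpha p_n+m_n .$$
Let $b_n$ be the coefficients of $B(z)^r(1-(1-\alpha)z)$, and note that $b_n\to0$. Define
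$$\iota=\psi-\Gamma w\quad(w_0=0),\qquad \zeta_n=\big((1-B^r)Ne\big)_{n+1}-b_{n+1}\theta_0 .$$

**Lemma 1.** *The vectors $\iota_1,\iota_2,\dots$ are independent $N(0,\delta^2I/q)$ and are independent of $\theta_0$ and $\xi$. Moreover,*
$$\begin{aligned}p_{n+1}&=e_n-hY_n,\\ m_{n+1}&=(1-\alpha)(m_n-hY_n)+\zeta_n+\iota_{n+1},\\ v_{n+1}&=v_n-hY_n+\zeta_n+\iota_{n+1}.\end{aligned} \tag{10}$$
*The vectors $e_n,p_n,\zeta_n$ are measurable with respect to $\mathcal F_n=\sigma(\theta_0,\iota_1,\dots,\iota_n,\xi_0,\dots,\xi_{n-1})$.*

*Proof.* The sequence $\iota$ is Gaussian with independent coordinates, each with covariance $\delta^2I/q$ in time. This proves the first claim.

Subtracting $\theta_{n+1}$ in (4) gives
$$e_{n+1}=p_{n+1}+(1-\alpha)(p_{n+1}-p_n)+\big((1-B^r)Nx-N\theta+\psi\big)_{n+1}.$$
Here $(1-B^r)Nx-N\theta=(1-B^r)Ne-B^rN\theta$ and $(B^rN\theta)_n=b_n\theta_0+(\Gamma w)_n$. Together with $p_{n+1}-p_n=m_n-hY_n$, this yields (10).

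Finally, $p_0=0$, $e_0=-\theta_0$ and $Y_n=\nabla f(e_n)+\xi_n$. So (10) is a closed recursion driven by $\theta_0,\xi,\iota$, and measurability follows by induction. ∎

Thus $\iota_{n+1}$ is independent of the past errors, although it need not be independent of the past iterates. Define
$$\Phi_n=4hf(p_n)+\|v_n\|^2+(1+\alpha)\|m_n\|^2,\qquad U_n=\mathbb E\Phi_n .$$

**Lemma 2.** $\displaystyle U_{n+1}\le\Big(1-\frac\lambda8\Big)U_n+\frac{27}\lambda\,\mathbb E\|\zeta_n\|^2+\frac92h^2\sigma^2+3\delta^2 .$

*Proof.* Drop the index $n$. Let $g=\nabla f(e)$, and let $\tilde\Phi$ be the value of $\Phi_{n+1}$ with $\zeta_n+\iota_{n+1}$ deleted from (10). Since $h\le1/L$,
$$\mathbb E[f(e-hY)\mid\mathcal F_n]\le f(e)-\tfrac h2\|g\|^2+\tfrac h2\sigma^2 .$$
Using $(1+\alpha)(1-\alpha)^2\le1$ and expanding the squares, we get
$$\mathbb E[\tilde\Phi\mid\mathcal F_n]\le4hf(e)+\|v\|^2+\|m\|^2-2h\langle g,v+m\rangle+4h^2\sigma^2 .$$
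Now $v+m=\alpha e+(2-\alpha)(e-p)$, so convexity gives $\langle g,v+m\rangle\ge2f(e)-(2-\alpha)f(p)$. Hence
$$\mathbb E[\tilde\Phi\mid\mathcal F_n]\le\Phi-\alpha\big(2hf(p)+\|m\|^2\big)+4h^2\sigma^2 .$$
Strong convexity gives $\|v\|^2\le4\alpha^2f(p)/\mu+2\|m\|^2$. As $\alpha^2\ge\mu h$, it follows that
$$\Phi\le\frac{4\alpha^2}{\mu h}\big(2hf(p)+\|m\|^2\big).$$
Therefore $\mathbb E\tilde\Phi\le(1-\lambda/4)U_n+4h^2\sigma^2$.

Restoring the independent term $\iota_{n+1}$ adds at most $3\delta^2$. To restore $\zeta_n$, apply
$$\|X+\zeta\|^2\le(1+\lambda/8)\|X\|^2+(9/\lambda)\|\zeta\|^2,$$
which holds since $\lambda\le1$, to the two squares. Their weights sum to at most 3, and the lemma follows. ∎

*Proof of Theorem 2.* We have $\alpha e_n=v_n-(1-\alpha)m_n$ and $h\|\nabla f(e_n)\|\le\sqrt{2hf(p_n)}+\|m_n\|$. By Cauchy–Schwarz,
$$\alpha^2\|e_n\|^2\le2\Phi_n,\qquad h^2\|\nabla f(e_n)\|^2\le\tfrac32\Phi_n . \tag{11}$$
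Put $\tilde e_n=e_n-(1-\alpha)e_{n-1}=m_n-hY_{n-1}+\alpha e_{n-1}$. By (11),
$$(\mathbb E\|\tilde e_n\|^2)^{1/2}\le\sqrt{U_n}+3\sqrt{U_{n-1}}+h\sigma .$$

The identity $(1-B)(1-z)=\eta zB$ gives
$$\zeta_n=\eta\big((B+\dots+B^r)\tilde e\big)_n-b_{n+1}\theta_0 ,$$
where the sum is empty if $r=0$. The coefficients of $B$ have $\ell_1$ norm 2, so those of $B+\dots+B^r$ have $\ell_1$ norm at most $2^{r+1}$. Hence there are fixed weights $\pi_j\ge0$ with $\sum_j\pi_j\le1$ such that
$$(\mathbb E\|\zeta_n\|^2)^{1/2}\le\frac\lambda{64}\sum_{j\ge0}\pi_j\sqrt{U_{n-j}}+\frac{\lambda h\sigma}{256}+|b_{n+1}|R .$$
Square this inequality and insert it in Lemma 2:
$$U_{n+1}\le\Big(1-\frac\lambda8\Big)U_n+\frac\lambda{40}\sum_{j\ge0}\pi_jU_{n-j}+5(\delta^2+h^2\sigma^2)+\frac{81b_{n+1}^2R^2}\lambda .$$

So $U_n$ is dominated by the solution of the corresponding equality started at $3R^2$. That solution does not depend on $q$, $f$ or the law of $\theta_0$. Its coefficients sum to at most $1-\lambda/10$, so it is bounded, and its upper limit is at most $50(\delta^2+h^2\sigma^2)/\lambda$. Now use (11) and $\lambda\alpha^2=\mu h\alpha$. ∎

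### B. The lower bounds

Fix $J\ge2$ and write points of $\mathbb R^q$ as $(y,u)\in\mathbb R^{q-J}\times\mathbb R^J$. A prime on a vector denotes its first block. For a symmetric matrix $A$ on $\mathbb R^{q-J}$ with spectrum in $[\mu,L)$, put
$$W(y)=\frac{y^T(A-\mu I)(LI-A)y}{\mu L}.$$
For $\Delta>0$, let $o_i$ be the point with $y=0$, $u_i=\Delta$ and all other coordinates zero.

**Lemma 3.** *There are $\mu$-strongly convex functions $F_1,\dots,F_J$ with $L$-Lipschitz gradients such that $F_i$ is minimized at $o_i$ and*
$$F_i(y,u)=Q(y,u):=\tfrac12y^TAy+\Psi(u)\qquad\text{whenever }W(y)>\Delta^2 .$$
*The differentiable function $\Psi$ depends on neither $i$ nor $A$.*

*Proof.* Let $\ell=L-\mu$. For a finite convex function $H$ define
$$E_H(x)=\tfrac\mu2\|x\|^2+\min_X\big\{H(X)+\tfrac\ell2\|x-X\|^2\big\}.$$
By the standard properties of the Moreau envelope, $E_H$ is $\mu$-strongly convex. Its gradient is $L$-Lipschitz and equals $Lx-\ell X$, where $X$ is the minimizing (proximal) point. We also use the following observation. If $H\ge\tilde H$, with equality at the proximal point of $\tilde H$, then both functions have that proximal point and $E_H(x)=E_{\tilde H}(x)$.

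Put $Z=\ell(A-\mu I)(LI-A)^{-1}$ and $t_0=\Delta\sqrt{\mu L/\ell}$. Let $\chi(t)=t^2/2$ for $t\ge t_0$, and $\chi(t)=t_0t-t_0^2/2$ for $0\le t\le t_0$. This function is convex and increasing. Define
$$H_0(y,u)=\chi\big(\sqrt{y^TZy}\big)+\mu\Delta\max_j(-u_j),\qquad \Lambda_i(y,u)=\tfrac12t_0^2-\mu\Delta u_i ,$$
and let $F_i=E_{\max\{H_0,\Lambda_i\}}$.

At $x=o_i$, the proximal point of $\Lambda_i$ is $Lo_i/\ell$. There $\Lambda_i=H_0=-t_0^2/2$, because $J\ge2$. The observation gives $\nabla F_i(o_i)=0$.

Now let $W(y)>\Delta^2$ and $\tilde y=(LI-A)y/\ell$. Then
$$Z\tilde y=\ell(y-\tilde y),\qquad \tilde y^TZ\tilde y=\mu LW(y)/\ell>t_0^2 .$$
So $\tilde y$ is the first block of the proximal point of $H_0$, and $H_0\ge\Lambda_i$ at that point. Hence $F_i(y,u)=E_{H_0}(y,u)$. This envelope separates into two parts. The $y$-part is
$$\tfrac\mu2\|y\|^2+\tfrac12\tilde y^TZ\tilde y+\tfrac\ell2\|y-\tilde y\|^2=\tfrac12y^TAy ,$$
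and the $u$-part is the required $\Psi$. ∎

Let $S_n=S_0+\sum_{j=1}^nc_{n-j}w_j$. The vector $S_0$ and the matrix $A$ may be random, independently of each other and of everything else. In the *reference experiment*, a method is run on the losses $Q(x-S_n)$. Let $\mathcal E$ be the event, in that experiment, that $W(x_j'-S_j')>\Delta^2$ for all $j<n$.

**Lemma 4.** *Suppose that the second block of $S_0$ is zero, and let $R^2\ge\mathbb E\|S_0\|^2+\Delta^2$. The worst-case error of the method at time $n$ is at least*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\|\hat\theta_n'-S_n'\|^2+(1-1/J)\Delta^2\Big)\Big],$$
*where the expectation refers to the reference experiment.*

*Proof.* For fixed $A$ and $i$, the losses $F_i(x-S_n)-\min F_i$ form an admissible instance with $\theta_n=S_n+o_i$. Run the $J$ instances and the reference experiment with the same random variables. On $\mathcal E$, Lemma 3 and induction show that all observations before time $n$ coincide. The estimates therefore coincide as well. For every point $x$, the average of $\|x-o_i\|^2$ over $i$ is at least $\|x'\|^2+(1-1/J)\Delta^2$. Apply this to $x=\hat\theta_n-S_n$ and take expectations. ∎

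**Lemma 5.** *For every $k\ge1$ there are distinct $a_1,\dots,a_k\in(\mu,L)$ and positive weights $\nu_l$ with sum 1 such that every real polynomial $P$ of degree less than $k$ satisfies*
$$\sum_{l=1}^k\nu_l\,\frac{(a_l-\mu)(L-a_l)}{\mu L}\,P(a_l)^2\ge\frac{P(0)^2}{\sinh^2(2k\omega)} .$$

*Proof.* Let $t_1,\dots,t_k$ be the zeros of the Chebyshev polynomial $T_k$, and let $t_*=(L+\mu)/(L-\mu)=\cosh2\omega$. Put
$$a_l=\frac{L-\mu}2(t_*-t_l),\qquad \nu_l=\frac{T_k(t_*)}{T_k'(t_*)(t_*-t_l)} .$$
The weights sum to 1 by the formula for a logarithmic derivative. Lagrange interpolation gives
$$P(0)=T_k'(t_*)\sum_l\nu_l\,\frac{P(a_l)}{T_k'(t_l)} .$$
Here $T_k'(t_*)=k\sinh(2k\omega)/\sinh2\omega$ and $|T_k'(t_l)|=k/\sqrt{1-t_l^2}$. Also
$$\frac{1-t_l^2}{\sinh^22\omega}=\frac{(a_l-\mu)(L-a_l)}{\mu L}.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 6.** *Let $A$ have eigenvalues $a_l$ with multiplicities $(\nu_l+o(1))q$ and a uniformly random eigenbasis. Let $S_0=(\sqrt{D_k}\,w_0',0)$, where now $w_0'\sim N(0,I/q)$ is an additional independent vector. Fix $J,k,n$ and $\varepsilon\in(0,1)$. In the reference experiment,*
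$$W(x_j'-S_j')\ge(1-\varepsilon)\frac{D_k}{\sinh^2(2k\omega)}\qquad\text{for all }j<n$$
*with probability tending to 1 as $q\to\infty$, uniformly over methods.*

*Proof.* Condition on the seed, on all $\xi_j$ and on the second blocks of all $w_j$. Work in the first block and omit the primes. Each $x_j$ is then a deterministic function of the answers $A(x_i-S_i)$, $i<j$. Write $S_j=\sum_{i=0}^jc_{j,i}w_i$, where $c_{j,0}=\sqrt{D_k}$ and $c_{j,i}=c_{j-i}$ for $i\ge1$.

We construct auxiliary vectors $g_0,g_1,\dots$. Let $\mathcal L_j$ be the list of the vectors
$$A^tw_i\quad(0\le i<j,\ 1\le t\le j-i),\qquad A^tg_i\quad(0\le i<j,\ 0\le t<k),$$
and let $V_j$ be their span. Let $\Omega_j=(A,w_0,\dots,w_n,g_0,\dots,g_{j-1})$. Orthogonal maps act on $\Omega_j$, by conjugation on $A$. We maintain three properties.

(i) The queries $x_0,\dots,x_j$ are functions of $\mathcal L_j$.

(ii) Given $\mathcal L_j$, the law of $\Omega_j$ is invariant under the orthogonal maps that fix $V_j$ pointwise.

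(iii) Every orthogonally invariant function of $\Omega_j$ has the law it would have if the $g_i$ were independent $N(0,I/q)$ vectors, independent of $A$ and $w$.

These hold for $j=0$. Assume them for $j$, and draw a fresh $g\sim N(0,I/q)$. For large $q$ we have $g\notin V_j$ almost surely. So there is a reflection or identity map $O$, determined by $\mathcal L_j$ and $g$, that fixes $V_j$ pointwise and satisfies $x_j\in V_j+\mathbb R\,Og$. Put $g_j=Og$.

The query $x_j$ is a known linear combination of $g_j$ and the entries of $\mathcal L_j$. The minimal polynomial of $A$ is known and has degree $k$. Hence $Ax_j$ and $AS_j$ are known combinations of the entries of $\mathcal L_{j+1}$. This proves (i) for $j+1$.

Given $\mathcal L_j$, the vector $g_j$ is independent of $\Omega_j$. So, given $\mathcal L_j$ and $g_j$, the law of $\Omega_{j+1}$ is invariant under the maps fixing $V_j$ and $g_j$. The remaining entries of $\mathcal L_{j+1}$ are equivariant functions of $\Omega_{j+1}$. When a law invariant under a compact group is conditioned on an equivariant function, it remains invariant under the stabilizer of the observed value. This proves (ii) for $j+1$.

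By (ii) for $j$, the pair $(\Omega_j,g_j)$ has the law of $(O\Omega_j,Og)$. An invariant function therefore has the same law at $(\Omega_j,g_j)$ as at $(\Omega_j,g)$. Averaging a bounded invariant function over $g$ produces an invariant function of $\Omega_j$. This proves (iii) for $j+1$.

By construction,
$$S_j-x_j=\sum_{i=0}^jP_i(A)w_i+\sum_{i=0}^j\tilde P_i(A)g_i$$
for random polynomials $P_i,\tilde P_i$ with $\deg P_i\le j-i$ and $P_i(0)=c_{j,i}$.

Let $\Pi_l$ be the projection on the $l$-th eigenspace of $A$. The Gram matrix of the $2n$ vectors $\Pi_lw_i,\Pi_lg_i$, $i<n$, is an invariant function of $\Omega_n$. By (iii) and the law of large numbers, it is at least $(1-\varepsilon)\nu_lI$ for all $l$ with probability tending to 1. This probability does not depend on the method. On that event, whatever the polynomials are,
$$W(x_j-S_j)\ge(1-\varepsilon)\sum_{i=0}^j\sum_{l=1}^k\nu_l\,\frac{(a_l-\mu)(L-a_l)}{\mu L}\,P_i(a_l)^2 .$$
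Keep the indices $i>j-k$ and apply Lemma 5. The corresponding $c_{j,i}^2$ sum to $D_k$ if $j\ge k$. If $j<k$, they include $c_{j,0}^2=D_k$. ∎

*Proof of Theorem 3.* For (6), assume $D_k>0$ and take $\Delta^2=(1-2\varepsilon)D_k/\sinh^2(2k\omega)$ with $\varepsilon<1/2$. Lemma 6 gives $\mathbb P(\mathcal E)\to1$ as $q\to\infty$. Lemma 4 applies with $R^2=D_k+\Delta^2$, which does not depend on $n$. Hence $C^*\ge(1-1/J)\Delta^2$. Let $J\to\infty$ and $\varepsilon\to0$.

For (7), first note that $C^*\ge c_0^2$, because $w_n$ is independent of $\hat\theta_n$ and of the other terms of $\theta_n$. This settles the case $\kappa<64$, where $s=1$. Now let $8/\sqrt\kappa\le s\le1$ and $\rho=1-s$. By Cauchy–Schwarz, (6) and the inequality $\sinh kx\le ke^{(k-1)x}\sinh x$,
$$G(\rho)^2\le\frac{\sum_jc_j^2\rho^j}{1-\rho}=\sum_{k\ge1}D_k\rho^{k-1}\le C^*\sinh^2(2\omega)\sum_{k\ge1}k^2(\rho e^{4\omega})^{k-1}.$$
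We have $e^{-4\omega}\ge1-4/\sqrt\kappa\ge1-s/2$. So $\rho e^{4\omega}\le1-s/2$, and the last sum is at most $16/s^3$. Also $\sinh^22\omega=4\kappa/(\kappa-1)^2\le4.13/\kappa$. This proves (7).

For (8), assume $\sigma>0$ and take $f(x)=\mu\|x\|^2/2$ and $\theta_0=0$. For any method, the observations are equivalent to $\mu\theta_j-\xi_j$, $j<n$. Let $\mathbf c_j=(c_{j-1},\dots,c_0,0,\dots,0)^T\in\mathbb R^n$. By the Gaussian conditioning formula, the Bayes error is
$$\mathbf c_n^T\Big(I+\frac{\mu^2}{\sigma^2}\sum_{j<n}\mathbf c_j\mathbf c_j^T\Big)^{-1}\mathbf c_n\ \ge\ \frac{\langle\mathbf c_n,\mathbf v\rangle^2}{\|\mathbf v\|^2+\frac{\mu^2}{\sigma^2}\sum_{j<n}\langle\mathbf c_j,\mathbf v\rangle^2}$$
for every $\mathbf v\ne0$. Take $\mathbf v=(\rho^{n-1},\dots,\rho,1)^T$ with $\rho=1-s$. Then $\langle\mathbf c_j,\mathbf v\rangle=\rho^{n-j}\sum_{i<j}c_i\rho^i$. Letting $n\to\infty$ gives
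$$C^*\ge\frac{(1-\rho^2)G(\rho)^2}{1+\rho^2\mu^2G(\rho)^2/\sigma^2},$$
which implies (8). ∎

### C. Matching the bounds

*Proof of Theorem 1.* The two monotonicity conditions make $\varphi$ continuous and give
$$\varphi(bt)\ge b^{1-r}\varphi(t)\qquad(b\ge1). \tag{12}$$
In particular $h$ exists, and either $h=1/L$ or $h\sigma=\varphi(\alpha)$.

We begin with the upper bound. By (2) and (3), with $s=|1-z|$,
$$|\Gamma(z)|\le K\Big(\frac{3s}{s+\eta}\Big)^r\,\frac{s+\alpha}{s+\gamma}\,\varphi(s+\gamma).$$
If $s+\gamma\ge\alpha$, this is at most $2K3^r\varphi(\alpha)$. If $s+\gamma<\alpha$, then $\alpha=\sqrt{\mu h}=\lambda$, and (12) gives
$$|\Gamma(z)|\le2K\Big(\frac{3s}\eta\Big)^r\Big(\frac\alpha{s+\gamma}\Big)^r\varphi(\alpha)\le2K(3\cdot2^{r+9})^r\varphi(\alpha).$$
So the stated $\delta$ is admissible. Theorem 2 and $h\sigma\le\varphi(\alpha)$ give the upper bound in (5).

For the lower bound, suppose first that $h=1/L$. Take $s=\min\{1,8\alpha\}$, which is allowed in (7). Then $s\ge\alpha$ and $s+\gamma\le9\alpha$. By (2) and (12), $|G(1-s)|\ge\varphi(\alpha)/(K9^rs\alpha)$. Hence
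$$C^*\ge\frac1{67K^281^r}\,\frac{\varphi(\alpha)^2}{\mu h\alpha}.$$

Suppose next that $h\sigma=\varphi(\alpha)$. Take $s=\mu h/\alpha\le\alpha$ in (8). Then $s+\gamma\le2\alpha$, so
$$|G(1-s)|\ge\frac{\varphi(\alpha)}{K2^r\mu h}=\frac\sigma{K2^r\mu}.$$
Hence
$$C^*\ge\frac{s\sigma^2}{2K^24^r\mu^2}=\frac1{2K^24^r}\,\frac{\varphi(\alpha)^2}{\mu h\alpha}.\qquad∎$$

*Proof of Theorem 4.* Denote the value in (9) by $V$. Since $h\le2/(L+\mu)$, the map $x\mapsto x-h\nabla f(x)$ is a contraction with factor $1-\mu h$. The errors of Stochastic Gradient therefore satisfy
$$\mathbb E\|e_{n+1}\|^2\le(1-\mu h)^2\,\mathbb E\|e_n\|^2+d^2+h^2\sigma^2 ,$$
and $C^*\le V$.

For the converse, put $a=1/h-h\sigma^2/d^2$ and $P=d^2/(ah)$. The expression for $a$ decreases in $h$ and equals $\mu$ at $h=2/(\mu+\sqrt{\mu^2+4\sigma^2/d^2})$. So either $a=\mu$, or $h=2/(L+\mu)$ and $\mu<a\le(L+\mu)/2$. Using $d^2+h^2\sigma^2=d^2(2-ah)$, we find in both cases that
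$$V=P\Big(1+\frac{(a-\mu)(L-a)}{\mu L}\Big). \tag{13}$$
Also $a^2P+\sigma^2=d^2/h^2$. Thus $P$ is a fixed point of the Kalman variance recursion
$$P\mapsto P-\frac{a^2P^2}{a^2P+\sigma^2}+d^2 .$$

If $a=\mu$, take $f(x)=\mu\|x\|^2/2$ and $\theta_0\sim N(0,PI/q)$. The Bayes error then equals $P=V$ at every time.

If $a>\mu$, use the reference experiment with $A=aI$ and $S_0'\sim N(0,PI/q)$. Condition on the seed and on the second blocks of $w$ and $\xi$. The observations before time $j$ are then equivalent to $aS_i'-\xi_i'$, $i<j$. Given these, $S_j'$ is Gaussian with covariance $PI/q$.

By Anderson's inequality [20], among balls of a given radius, the one centered at the mean has the largest Gaussian probability. Together with the law of large numbers, this shows that
$$\|x_j'-S_j'\|^2>(1-\varepsilon)P\quad(j<n),\qquad \|\hat\theta_n'-S_n'\|^2>(1-\varepsilon)P$$
with probability tending to 1 as $q\to\infty$, uniformly over methods. Apply Lemma 4 with $\Delta^2=(1-\varepsilon)P(a-\mu)(L-a)/(\mu L)$. Letting $J\to\infty$ and $\varepsilon\to0$, we obtain $C^*\ge V$ from (13). ∎

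## REFERENCES

[1] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[2] D. Kosaty, A. Vakhitov, O. Granichin, and M. Yuchi, "Stochastic fast gradient for tracking," in *Proc. American Control Conference*, 2019.

[3] L. Guo and L. Ljung, "Performance analysis of general tracking algorithms," *IEEE Trans. Automatic Control*, vol. 40, no. 8, pp. 1388–1402, 1995.

[4] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[5] A. Y. Popkov, "Gradient methods for nonstationary unconstrained optimization problems," *Automation and Remote Control*, vol. 66, no. 6, pp. 883–891, 2005.

[6] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," *J. Optimization Theory and Applications*, 2021; arXiv:2003.02400.

[7] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," *J. Machine Learning Research*, vol. 24, no. 147, pp. 1–56, 2023.

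[8] S. Sahu, C. J. Hogan, and M. T. Wells, "On the provable suboptimality of momentum SGD in nonstationary stochastic optimization," arXiv:2601.12238, 2026.

[9] T. Kamijima, N. Marumo, and A. Takeda, "Accelerated proximal gradient method for non-strongly convex time-varying optimization," arXiv:2610.11425, 2026.

[10] B. Van Scoy and G. Bianchin, "Convex synthesis of first-order methods for time-varying smooth strongly convex optimization," arXiv:2604.09926, 2026.

[11] R. A. Singer, "Estimating optimal tracking filter performance for manned maneuvering targets," *IEEE Trans. Aerospace and Electronic Systems*, vol. 6, no. 4, 1970.

[12] X. R. Li and V. P. Jilkov, "Survey of maneuvering target tracking. Part I: Dynamic models," *IEEE Trans. Aerospace and Electronic Systems*, vol. 39, no. 4, 2003.

[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, 2017.

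[14] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *J. Complexity*, vol. 68, 2022.

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, no. 2, 1992.

[17] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," in *Proc. IEEE Symposium on Foundations of Computer Science*, 2023.

[18] J. C. Mattingly, A. M. Stuart, and D. J. Higham, "Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise," *Stochastic Processes and their Applications*, vol. 101, no. 2, 2002.

[19] T. Chen, E. B. Fox, and C. Guestrin, "Stochastic gradient Hamiltonian Monte Carlo," in *Proc. International Conference on Machine Learning*, 2014.

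[20] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. American Mathematical Society*, vol. 6, no. 2, pp. 170–176, 1955.
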